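# Minimax Optimal Weights for Synthetic Regressing Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Synthetic regressing control predicts a treated unit by a weighted sum of its univariate regressions on $J$ control units. Zhu (2023) chooses the weights by a Mallows criterion and states that their post-treatment loss is asymptotically that of the best weights in hindsight. However, we show that this fails in a one-factor model once $J$ reaches the order $\sqrt{T_0}$, where $T_0$ is the number of pre-treatment periods. We propose weights that are optimal over a much larger range, and we determine the minimax rate at which the loss ratio approaches one. For panels with $r\ge2$ factors and $T_1$ post-treatment periods, uniformly optimal weights exist if and only if $J/T_1\to0$ and $\nu\, r\log(\mathrm eJ/r)/T_0\to0$. Here $\nu$ measures the noise in the treated unit relative to the best linear prediction error. The proposed weights reach this boundary without knowing $r$ or any variance, and with no condition on factor strength.

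## 1. Introduction

The synthetic control method (Abadie and Gardeazabal, 2003; Abadie et al., 2010) predicts the untreated path of one unit by combining $J$ control units, using weights learned from $T_0$ pre-treatment periods. Synthetic regressing control (SRC), due to Zhu (2023), first regresses the treated unit on each control separately. It then combines the $J$ fits with weights chosen by a Mallows criterion. The main theorem of that paper asserts asymptotic optimality: over the $T_1$ post-treatment periods, the loss of the estimated weights divided by the loss of the best weights in hindsight tends to one.

There are two obstacles to such a statement. First, the best loss can be very small. In a factor model it can be of order $1/J$ per period, whereas fitting $J$ weights costs order $J/T_0$. Second, the best weights in hindsight adapt to post-treatment noise, which no estimator can do. We show that the theorem needs correction on both counts, and we prove a corrected version under the conditions $J/T_1\to0$ and $\nu J/T_0\to0$. Here $\nu-1$ is the noise variance of the treated unit divided by the best linear prediction error.

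Our main result replaces the factor $J$ in the second condition by $r\log(\mathrm eJ/r)$, where $r$ is the number of latent factors. We keep the SRC predictions, the weight set, the loss and the benchmark, and change the rule for choosing the weights. The rule builds a pilot prediction from a few principal components and a few individual controls, and takes the SRC prediction nearest to it. The key fact is that the approximation error of the pilot is a small fraction of the best linear prediction error, however weak the factors are and however unequal the noise variances are. We obtain a finite-sample bound on the loss ratio and a lower bound of the same order for every predictor.

Section 2 discusses earlier work. Section 3 recalls SRC and examines the Mallows weights. Section 4 presents the new weights and the two main theorems. Section 5 treats faster computation, short post-treatment windows and serial dependence, and Section 6 discusses limitations. All proofs are in Appendix A.

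## 2. Related Work

The closest work is Zhu (2023), whose notion of optimality comes from model selection and averaging (Li, 1987; Hansen, 2007). Bellec (2018) and Peng (2025) give finite-sample results for Mallows averaging under in-sample loss. For synthetic controls, Zhang, Wang and Zhang (2022) give sufficient conditions for post-treatment optimality under imperfect fit, and Zhang, Gong and Zhang (2026) treat mixed-frequency data. In contrast, we obtain the minimax rate of the loss ratio, and hence a condition that is also necessary.

Other guarantees use different benchmarks. Chen (2023) bounds the regret averaged over treatment dates. Ferman (2021) shows that weights spread over many controls can remove the bias of the estimator. Liao, Shi and Zheng (2025) allow $J>T_0$ and match the weights of a noiseless problem, assuming strong factors and grouped loadings. We make neither assumption, and we compare with the minimizer of the realized loss.

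Our pilot is related to principal component regression, which Amjad et al. (2018) and Agarwal et al. (2020) apply to synthetic controls. In the risk bounds of Bing et al. (2021), the irreducible error is multiplied by a constant, so those bounds do not give a ratio tending to one. Brownlees et al. (2026) compare with the best linear predictor, but assume diverging eigenvalues and leave an approximation error in the bound. The preprint arXiv:2612.42617 gives minimax rates for prediction from noisy covariates under source and capacity conditions. Our Lemma 1 instead bounds the approximation error by a fraction of the irreducible error.

Several ingredients are borrowed. Rescaling by idiosyncratic variances goes back to Rao (1955) and Harris (1962), and inequality (5) below is of the kind used in errors-in-variables analysis (Klepper and Leamer, 1984). Kneip and Sarda (2011) and Fan et al. (2023) combine principal components with a few individual regressors. Paul et al. (2008) fit a constrained model to a denoised response, and Bing et al. (2021) select among factor predictors by sample splitting. Our lower bound adapts the packing arguments of Raskutti et al. (2011) and Birnbaum et al. (2013).

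## 3. Synthetic Regressing Control

### 3.1 Overview

Let $T=T_0+T_1$, and let $x_t\in\mathbb R^J$ contain the control outcomes in period $t\le T$. The untreated outcome of the treated unit is $y_t=\mu_t+\epsilon_t$, observed for $t\le T_0$. The target is $\mu^{(o)}=(\mu_t)_{t>T_0}$.

Let $\bar x$ and $\bar y$ be the pre-treatment means. Let $\hat\theta_j$ be the pre-treatment least squares slope of $y_t$ on $x_{jt}$ with an intercept, set to zero if it is undefined. For $w\in\mathcal H_J=[0,1]^J$, the SRC prediction and its loss are
$$
f_w(x)=\bar y+\sum_{j=1}^Jw_j\hat\theta_j(x_j-\bar x_j),\qquad L(w)=\sum_{t>T_0}\{f_w(x_t)-\mu_t\}^2 .
$$
Write $L^*=\inf_{w\in\mathcal H_J}L(w)$. Estimated weights $w$ are *asymptotically optimal* if $L(w)/L^*\to_p1$.

**Assumption 1.**
(a) The vectors $(\mu_t,x_t)$ are independent and identically distributed with a nonsingular covariance matrix. Every centered linear combination $\zeta$ of their coordinates satisfies $\mathbb E\exp(\zeta)\le\exp\{\kappa^2\operatorname{Var}(\zeta)/2\}$.
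(b) The vector $\epsilon=(\epsilon_t)_{t\le T_0}$ is independent of $(\mu_t,x_t)_{t\le T}$, has mean zero, and satisfies $\operatorname{Cov}(\epsilon)\preceq\sigma^2I$.

Part (b) needs only two moments, and allows heteroskedastic and correlated errors. Section 5.3 relaxes the independence in part (a).

Put $\Sigma=\operatorname{Cov}(x_t)$ and $\Omega=\Sigma^{-1}$. Let $f^*$ be the best affine predictor of $\mu_t$ from $x_t$, with slope vector $\beta$. Define
$$
e_t=\mu_t-f^*(x_t),\qquad \xi=\mathbb Ee_t^2,\qquad \nu=1+\sigma^2/\xi. \tag{1}
$$
We do not assume that $f^*$ is representable by SRC weights. All parameters except $\kappa$ may change with the sample size. In the upper bounds, $\alpha\in(0,1)$ is arbitrary, and $c,C$ are positive constants that depend only on $\alpha$ and $\kappa$.

### 3.2 Limits of the Mallows Weights

Zhu (2023) uses the weights
$$
\hat w\in\arg\min_{w\in\mathcal H_J}\Big\{\sum_{t\le T_0}\{f_w(x_t)-y_t\}^2+2\hat\sigma^2\sum_jw_j\Big\}. \tag{2}
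$$
Theorem 1 of that paper states that $\hat w$ is asymptotically optimal under four conditions. The errors have bounded fourth moments, $\|\mu^{(o)}\|^2/T_1$ is bounded, and $\mu_t$ equals a population SRC prediction plus independent centered errors. Finally, for centered data,
$$
\frac{T_0}{JT_1}\sum_{t>T_0}\Big(\mu_t-\sum_j\frac{\sum_{s\le T_0}x_{js}\mu_s}{\sum_{s\le T_0}x_{js}^2}\,x_{jt}\Big)^2\to_p\infty. \tag{3}
$$
Condition (3) concerns the single point $w=\mathbf 1$, but the proof uses it to bound the risk from below over all of $\mathcal H_J$. The next proposition gives a corrected statement and a counterexample.

**Proposition 1.** *Let $\hat\sigma^2\ge0$ be any function of the pre-treatment data.*

*(a) Under Assumption 1, if $J\le c\min(T_0,T_1)$, then with probability at least $1-\alpha$,*
$$
\frac{L(\hat w)}{L^*}\le1+C\Big\{\frac J{T_1}+\Big(\nu+\frac{\hat\sigma^2}{\xi}\Big)\frac J{T_0}\Big\}.
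$$

*(b) Suppose that*
$$
\mu_t=\lambda_t,\qquad x_{jt}=\lambda_t+u_{jt}, \tag{4}
$$
*where all $\lambda_t,u_{jt},\epsilon_t$ are independent standard normal variables. If $T_0,T_1\to\infty$, $J/T_0\to0$ and $\liminf J^2/T_0>0$, then $\mathbb P\{L(\hat w)/L^*\ge1+c_0\}\to1$ for some $c_0>0$.*

Model (4) satisfies the working model of Zhu (2023) with $w_j=2/(J+1)$. Moreover, $\|\mu^{(o)}\|^2/T_1\to_p1$, and the left side of (3) is of order $JT_0$. Thus the four conditions do not imply optimality.

In this model $\xi=1/(J+1)$ and $\nu=J+2$. When $J=o(\min(T_0,T_1))$ and $\hat\sigma^2=O_p(1)$, the Mallows weights are therefore optimal exactly when $J^2/T_0\to0$. By part (b), no other penalty level extends this range.

## 4. Minimax Optimal Weights

### 4.1 A Model Framework

Write $\operatorname{eig}_k(A)$ for the $k$th largest eigenvalue of $A$. Call a positive diagonal matrix $\Delta$ *admissible* if
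$$
\Omega+\beta\beta^\top/\xi\preceq\Delta. \tag{5}
$$
By the Sherman–Morrison formula, the inverse of the left side is $\Sigma-\Sigma\beta\beta^\top\Sigma/\operatorname{Var}(\mu_t)$. This is the residual covariance of $x_t$ after linear regression on $\mu_t$. Hence (5) says that $\Delta^{-1}$ could be the covariance of idiosyncratic noise in the controls that is uncorrelated with $\mu_t$.

Define $\eta_J=0$ and
$$
\eta_k=\inf_{\Delta\text{ admissible}}\operatorname{eig}_{k+1}(\Delta^{1/2}\Sigma\Delta^{1/2})-1,\qquad1\le k<J.
$$
Every panel has such a sequence $\eta_1\ge\dots\ge\eta_J=0$, so the definition imposes no model. The number $\eta_k$ measures the departure from a structure with $k$ factors.

**Example 1: Linear Factor Model.** Let $x_t=\mathbb Ex_t+F\lambda_t+u_t$, where $\lambda_t\in\mathbb R^r$ and $u_t$ is uncorrelated with $(\lambda_t,\mu_t)$. Suppose that $\Psi\preceq\operatorname{Cov}(u_t)\preceq(1+\eta)\Psi$ for a positive diagonal $\Psi$. Then $\Psi^{-1}$ is admissible, and Weyl's inequality gives $\eta_r\le\eta$. In particular, $\eta_r=0$ when the coordinates of $u_t$ are uncorrelated, whatever the loadings and variances are.

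Inequality (5) also gives $\beta^\top\Psi\beta\le\xi$, and so
$$
\operatorname{Var}(\mu_t)=\xi+\beta^\top\Sigma\beta\le\{1+\operatorname{tr}(\Psi^{-1}\Sigma)\}\xi .
$$
Thus $\nu=O(J)$ whenever $\sigma^2/\operatorname{Var}(\mu_t)$ and $\max_j\Sigma_{jj}/\Psi_{jj}$ are bounded.

**Example 2: Sparse Synthetic Control.** Let $\Sigma=FF^\top+\Psi$ with $F$ of rank $r$ and $\Psi$ positive and diagonal. Let $\beta$ be supported on a set $S$ of $s\le J-r$ controls. Then
$$
\Delta=\Psi^{-1}+\xi^{-1}\|\beta\|^2\operatorname{diag}(\mathbf 1_S)
$$
is admissible, and $\Sigma-\Delta^{-1}$ has rank at most $r+s$. Hence $\eta_{r+s}=0$.

### 4.2 Rationale for the Pilot Step

If the best $\Delta$ were known, we could regress the treated unit on the leading principal components of $\Delta^{1/2}x_t$. But the controls need not identify $\Delta$. A factor that loads on a single control looks like noise in that control, although it may drive the treated unit. The lemma below shows that this ambiguity affects at most $k$ controls.

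Let $\hat\Sigma$ be a positive definite estimate of $\Sigma$. For $k<J$ and positive diagonal $D$, put
$$
\phi_k(D)=\frac{\operatorname{eig}_{k+1}(D^{1/2}\hat\Sigma D^{1/2})}{\operatorname{eig}_J(D^{1/2}\hat\Sigma D^{1/2})}.
$$
Let $D_k$ be the first positive rational diagonal matrix, in a fixed enumeration, that satisfies $\phi_k(D_k)\le(1+1/T)\inf_D\phi_k(D)$. Let $V_k$ be the image under $D_k^{1/2}$ of the span of $k$ leading eigenvectors of $D_k^{1/2}\hat\Sigma D_k^{1/2}$. Thus $V_k$ is spanned by the coefficient vectors of the first $k$ principal components of $D_k^{1/2}x_t$. Set $V_J=\mathbb R^J$, and write $\mathbb R^S$ for the vectors supported on $S$.

**Lemma 1.** *Suppose that $(1+\delta)^{-1}\Sigma\preceq\hat\Sigma\preceq(1+\delta)\Sigma$. For each $1\le k<J$ there are a set $S$ of $k$ controls and a vector $b\in V_k+\mathbb R^S$ such that*
$$
(b-\beta)^\top\Sigma(b-\beta)\le\xi\big\{(1+\eta_k)^2(1+\delta)^4(1+1/T)-1\big\}.
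$$

The bound is proportional to $\xi$, which is what a statement about loss ratios needs. It involves no eigenvalue gap and no norm of $\beta$.

### 4.3 The Proposed Weights

Let $I_2$ and $I_3$ be disjoint sets of $\lfloor T_0/3\rfloor$ pre-treatment periods each. Let $I_1$ contain all other periods, including the post-treatment ones, in which the controls are still observed.

**Algorithm 1.**

1. Compute the sample covariance $\hat\Sigma$ of the controls on $I_1$, with divisor $|I_1|$, and form $V_1,\dots,V_J$.
2. For each $k$, obtain $\hat f_k$ by least squares regression of $y_t$ on $I_2$ over
$$
\mathcal F_k=\bigcup_{|S|=k}\{x\mapsto b_0+b^\top x:\ b_0\in\mathbb R,\ b\in V_k+\mathbb R^S\}.
$$
3. Let $\hat f$ be the member of $\{\hat f_1,\dots,\hat f_J\}$ with the smallest sum of squared residuals on $I_3$.
4. Return $\tilde w\in\arg\min_{w\in\mathcal H_J}\sum_{t>T_0}\{f_w(x_t)-\hat f(x_t)\}^2$.

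Ties are broken by any measurable rule. If $\hat\Sigma$ is singular, the output is arbitrary.

### 4.4 Optimality of the Weights

Define
$$
\rho_k=\frac J{T_1}+\Big(\eta_k+\sqrt{\frac JT}\Big)\mathbf 1\{k<J\}+\frac{\nu\,k\log(\mathrm eJ/k)}{T_0}. \tag{6}
$$

**Theorem 1.** *Let Assumption 1 hold. Suppose that $J\le cT_1$, and let $k\in\{1,\dots,J\}$ satisfy $k\log(\mathrm eJ/k)\le cT_0$ and $\eta_k\le1$. Then, with probability at least $1-\alpha$,*
$$
L(\tilde w)-L^*\le CT_1\xi\rho_k\qquad\text{and}\qquad L^*\ge T_1\xi/2 .
$$
*In particular, if $\min_k\rho_k\to0$, then*
$$
\frac{L(\tilde w)}{\inf_{w\in\mathcal H_J}L(w)}=1+O_p\big(\min_k\rho_k\big).
$$

The choice $k=J$ gives the rate $J/T_1+\nu J/T_0$ for every covariance matrix. Thus the guarantee is never weaker than the corrected one for the Mallows weights. Smaller $k$ can give a large improvement, and $J$ may exceed $T_0$.

The proof uses only that the SRC predictions form a compact convex set of affine functions. The theorem therefore also holds for classical synthetic control, with the simplex used in Step 4 and in the benchmark.

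We next show that no term in (6) can be removed. Fix $\kappa\ge1$. For $2\le r\le J$, $0\le\bar\eta\le1$ and $\bar\nu\ge1$, let $\mathcal P$ be the class of panels that satisfy Assumption 1 with $\eta_r\le\bar\eta$ and $\nu\le\bar\nu$. Put
$$
\rho^*=\frac J{T_1}+\min\Big\{\frac{\bar\nu J}{T_0},\ \bar\eta+\sqrt{\frac JT}+\frac{\bar\nu\,r\log(\mathrm eJ/r)}{T_0}\Big\}.
$$
Every panel in $\mathcal P$ has $\min_k\rho_k\le\rho^*$.

**Theorem 2.** *There are absolute constants $c_*>0$ and $N_0$ such that the following holds when $\min(J,T_0,T_1)\ge N_0$. For every predictor $p\in\mathbb R^{T_1}$ computed from $(y_t)_{t\le T_0}$ and $(x_t)_{t\le T}$, there is a Gaussian panel in $\mathcal P$ under which*
$$
\mathbb P\Big[\,\|p-\mu^{(o)}\|^2\ge\{1+c_*\min(1,\rho^*)\}L^*\Big]\ge\frac12 .
$$

**Corollary 1.** *Let $\min(J,T_0,T_1)\to\infty$. Weights that are asymptotically optimal uniformly over $\mathcal P$ exist if and only if $\rho^*\to0$, and in that case $\tilde w$ is such a choice. For $\bar\eta=0$, the condition is*
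$$
\frac J{T_1}\to0\qquad\text{and}\qquad\frac{\bar\nu\,r\log(\mathrm eJ/r)}{T_0}\to0 .
$$

Each term of $\rho^*$ has a separate cause. The term $J/T_1$ is the advantage of hindsight, and $\bar\eta$ comes from correlated idiosyncratic noise. The term $\sqrt{J/T}$ comes from factors too weak to be located from the controls. The logarithm is the cost of finding the controls whose apparent noise is informative.

The table compares the sufficient conditions when $r$ is fixed, $\eta_r=0$, $J=o(T_1)$ and $\hat\sigma^2=O_p(\sigma^2+\xi)$. By Corollary 1, the last column cannot be improved over the corresponding class.

| Noise level | Mallows weights | Algorithm 1 |
|---|---|---|
| $\nu$ bounded | $J=o(T_0)$ | $\log J=o(T_0)$ |
| $\nu$ of order $J$, as in (4) | $J=o(\sqrt{T_0})$ | $J\log J=o(T_0)$ |

## 5. Extensions

### 5.1 Avoiding the Searches

Algorithm 1 searches over diagonal matrices and subsets. In many panels both searches can be dropped. Fix $k<J$, and form $V_k$ using either $D=I$ or $D=\operatorname{diag}(\hat\Sigma^{-1})$. Take $S=\emptyset$ in Step 2 and omit Step 3. What remains is a principal component regression followed by a quadratic program.

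**Proposition 2.** *Let $\Delta$ be admissible, and put $\eta=\operatorname{eig}_{k+1}(\Delta^{1/2}\Sigma\Delta^{1/2})-1$. Define $1+\gamma=\max_j\Delta_{jj}/\min_j\Delta_{jj}$ if $D=I$, and $1+\gamma=\max_j\Delta_{jj}/\Omega_{jj}$ otherwise. Under Assumption 1, if $J\le cT_1$, $k\le cT_0$ and $\eta,\gamma\le1$, the two bounds of Theorem 1 hold for the simplified weights with $\rho_k$ replaced by*
$$
J/T_1+\eta+\gamma+\sqrt{J/T}+\nu k/T_0 .
$$

In model (4) we have $\eta=0$ and $\gamma\le1/J$ for both choices of $D$. With $k$ fixed and $J\to\infty$, the simplified weights are optimal there whenever $J=o(\min(T_0,T_1))$.

### 5.2 Short Post-Treatment Windows

The condition $J/T_1\to0$ is forced by the hindsight benchmark. For small $T_1$ one can instead use the risk $R(w)=\mathbb E\{L(w)\mid\text{pre-treatment data}\}$. Remove the post-treatment periods from $I_1$, and sum over $t\le T_0$ in Step 4.

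**Proposition 3.** *Under Assumption 1, let $T_1\ge1$, $J\le cT_0$ and $\eta_k\le1$. With probability at least $1-\alpha$, the resulting weights satisfy $R(\tilde w)/\inf_wR(w)\le1+C\rho_k$, where $T_1$ and $T$ in (6) are replaced by $T_0$.*

### 5.3 Serial Dependence

Suppose that $(\mu_t,x_t)$ is strictly stationary with $\beta$-mixing coefficients $\pi_\ell$, and that Assumption 1 holds apart from independence over time. Run Steps 1–3 on the periods that are multiples of $\ell$, and leave Step 4 unchanged.

**Proposition 4.** *The two bounds of Theorem 1 then hold with probability at least $1-\alpha-2T\pi_\ell$. In the hypotheses and in (6), $T_0$ and $T$ are replaced by $T_0/\ell$ and $T/\ell$, and $J/T_1$ by $\ell(J+\log\ell)/T_1$.*

Geometric mixing therefore costs only logarithmic factors.

## 6. Discussion

We have corrected the optimality theorem for the Mallows weights and constructed weights that are optimal under a weaker condition. We have also shown that neither the condition nor the rate can be improved uniformly over $\mathcal P$.

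Several limitations remain. First, we assume stationary sub-Gaussian controls, whereas Zhu (2023) places no distributional assumption on them. Trending factors are not covered. Second, Algorithm 1 is combinatorial, and its fast version needs $\gamma$ to be small. We report no numerical experiments. Third, Theorem 2 is a worst-case statement for $r\ge2$, and particular panels may be easier. Finally, the upper and lower bounds match only up to constants.

## Appendix A: Proofs of Results

### A.1 Auxiliary Results

For affine functions $g,g'$ of $(\mu,x)$, write $g_t=g(\mu_t,x_t)$. For a set $I$ of periods, put
$$
\langle g,g'\rangle_P=\mathbb E(g_tg'_t),\qquad\langle g,g'\rangle_I=|I|^{-1}\sum_{t\in I}g_tg'_t .
$$
The expectation holds the coefficients of $g$ and $g'$ fixed. The subscripts $0$ and $1$ stand for all pre-treatment and all post-treatment periods. Norms without a subscript are Euclidean or operator norms.

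We use two results of Vershynin (2012, Theorem 5.39 and Corollary 5.35). Let $A$ be an $N\times d$ matrix.

- If the rows of $A$ are independent and sub-Gaussian with identity second moment matrix, and $d+u\le N$, then $\|A^\top A/N-I\|\le C\sqrt{(d+u)/N}$ with probability at least $1-2\exp(-u)$. Here $C$ depends only on the sub-Gaussian norm.
- If the entries of $A$ are independent standard normal, then with probability at least $1-2\exp(-u^2/2)$, every unit vector $v$ satisfies $\big|\|Av\|-\sqrt N\big|\le\sqrt d+u$.

In the upper bounds we condition on $\epsilon$. By Markov's inequality, outside an event whose probability is a small multiple of $\alpha$,
$$
\|\epsilon\|_I^2\le C\sigma^2,\qquad\langle1,\epsilon\rangle_I^2\le C\sigma^2/|I| \tag{A.1}
$$
for $I=I_2$, for $I=I_3$, and for the whole pre-treatment period. We divide $\alpha$ among the events used in each proof without further comment.

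**Lemma A.1.** *Let $\mathcal G_1,\dots,\mathcal G_M$ be fixed linear spaces of affine functions, each of dimension at most $d$. Suppose that $q=d+\log M\le c|I|$, and put $\delta=C\sqrt{q/|I|}\le1/8$. With probability at least $1-\alpha$, for all $i$ and all $g,g'\in\mathcal G_i$,*
$$
|\langle g,g'\rangle_I-\langle g,g'\rangle_P|\le\delta\|g\|_P\|g'\|_P. \tag{A.2}
$$
*If (A.1) holds for $I$, then also*
$$
|\langle g,\epsilon\rangle_I|\le\delta\sigma\|g\|_P. \tag{A.3}
$$

*Proof.* An orthonormal basis of $\mathcal G_i$, evaluated at period $t$, is a sub-Gaussian vector with identity second moment matrix. The first matrix bound with $u=\log(4M/\alpha)$ and a union bound give (A.2).

For fixed $g$ with $\|g\|_P=1$, the variable $\langle g-\mathbb Eg_t,\epsilon\rangle_I$ is sub-Gaussian with variance proxy $\kappa^2\|\epsilon\|_I^2/|I|$. Take a union bound over $1/2$-nets of the $M$ unit spheres, each net having at most $5^d$ points. This bounds the supremum by $C\sigma\sqrt{q/|I|}$. Since $|\mathbb Eg_t|\le1$, the second part of (A.1) now gives (A.3). ∎

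**Lemma A.2.** *Let $\mathcal F$ be a fixed subset of a union of $M$ linear spaces of affine functions of $x$, each of dimension at most $d$. Fix $f^\circ\in\mathcal F$, and let $f$ minimize $\|y-f\|_I$ over $\mathcal F$. If (A.1) holds and $q=d+\log M\le c|I|$, then with probability at least $1-\alpha$,*
$$
\|f-f^*\|_P^2\le C\{\|f^\circ-f^*\|_P^2+\xi\nu q/|I|\}.
$$

*Proof.* Since $y=f^*+e+\epsilon$, the definition of $f$ gives
$$
\|f-f^*\|_I^2\le\|f^\circ-f^*\|_I^2+2\langle f-f^\circ,e+\epsilon\rangle_I .
$$
Apply Lemma A.1 after adding $f^\circ$, $f^*$ and $e$ to each space. Because $\langle f-f^\circ,e\rangle_P=0$ and $\xi\nu=\xi+\sigma^2$,
$$
\tfrac78\|f-f^*\|_P^2\le\tfrac98\|f^\circ-f^*\|_P^2+C\sqrt{\xi\nu q/|I|}\,\big(\|f-f^*\|_P+\|f^\circ-f^*\|_P\big).
$$
Solving this quadratic inequality proves the lemma. ∎

**Lemma A.3.** *Suppose that $\langle\cdot,\cdot\rangle_0$ and $\langle\cdot,\cdot\rangle_1$ satisfy (A.2) for all affine functions, with $\delta\le1/8$. Then, for affine $f,f^\circ$ and $g=f-f^\circ$,*
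$$
\|f-\mu\|_1^2-\|f^\circ-\mu\|_1^2\le2\langle g,f-\mu\rangle_0-\tfrac12\|g\|_P^2+32\delta^2\|f^\circ-\mu\|_P^2 .
$$

*Proof.* The left side equals $\|g\|_1^2+2\langle g,f^\circ-\mu\rangle_1$. By (A.2) it is at most
$$
\|g\|_1^2-2\|g\|_0^2+2\langle g,f-\mu\rangle_0+4\delta\|g\|_P\|f^\circ-\mu\|_P .
$$
The first two terms sum to at most $-\frac58\|g\|_P^2$. The last term is at most $\frac18\|g\|_P^2+32\delta^2\|f^\circ-\mu\|_P^2$. ∎

### A.2 Proof of Proposition 1

**Part (a).** Apply Lemma A.1 to the space of all affine functions, before and after treatment, so that $\delta^2\le C(J/T_0+J/T_1)$. Let $w^\circ$ minimize $L$, and put $f=f_{\hat w}$, $f^\circ=f_{w^\circ}$ and $g=f-f^\circ$.

The derivative of the criterion (2) at $\hat w$ in the direction $w^\circ-\hat w$ is nonnegative. Hence $\langle g,f-y\rangle_0\le\hat\sigma^2J/T_0$. By (A.3),
$$
\langle g,f-\mu\rangle_0\le\hat\sigma^2J/T_0+C\sigma\sqrt{J/T_0}\,\|g\|_P .
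$$
Lemma A.3 now gives
$$
\{L(\hat w)-L^*\}/T_1\le C(\sigma^2+\hat\sigma^2)J/T_0+32\delta^2\|f^\circ-\mu\|_P^2 .
$$
Divide by $L^*/T_1\ge\frac78\|f^\circ-\mu\|_P^2\ge\frac78\xi$.

**Part (b).** Here $\Sigma=I+\mathbf 1\mathbf 1^\top$, $\xi=1/(J+1)$ and $\beta=\xi\mathbf 1$, and $e_t$ is independent of $x_t$. Let $X$ and $U$ be the pre-treatment matrices with entries $x_{jt}$ and $u_{jt}$ and columns $X_j$ and $U_j$. Let $e$ and $\lambda$ be the pre-treatment vectors, and let $Q$ be the centering matrix. Put $d_j=\hat w_j\hat\theta_j-\beta_j$ and $\|d\|_\Sigma^2=d^\top\Sigma d$. The inequalities below hold with probability tending to one.

Since $J/T_0\to0$, the Gaussian matrix bound gives
$$
\|U\|^2\le2T_0,\qquad\|Xv\|^2\le2T_0\,v^\top\Sigma v\quad\text{for all }v. \tag{A.4}
$$
Given $X_j$, the slope $\hat\theta_j$ is normal with mean $1/2$ and variance $3/(2\|QX_j\|^2)$. Hence $\sum_j\mathbb E(\hat\theta_j-1/2)^2=O(J/T_0)$. It follows that every $\hat\theta_j$ lies in $[1/4,1]$, and that
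$$
\sum_j(1/\hat\theta_j-2)^2=O_p(J/T_0). \tag{A.5}
$$
Computing second moments also gives
$$
\|X^\top Q\epsilon\|/T_0=O_p(\sqrt{J/T_0}),\qquad\|X^\top Qe\|/T_0=O_p(\sqrt{\xi J/T_0}). \tag{A.6}
$$

Consider the event $\|d\|_\Sigma^2\le\xi/4$. On it, at most $(J+1)/4$ coordinates have $|d_j|\ge\xi$. The other coordinates form a set $S$ of size at least $J/2$ on which $0<\hat w_j<1$. The first-order conditions are
$$
X_j^\top Q(\epsilon+e-Xd)=\hat\sigma^2/\hat\theta_j,\qquad j\in S.
$$
Together with (A.4) and (A.6), they imply $\hat\sigma^2/T_0=o_p(1)$ on this event. Substituting $X_j=\lambda+U_j$ gives, for a random number $m$ that does not depend on $j$,
$$
\frac{U_j^\top Q\epsilon}{T_0}-m=\frac{\hat\sigma^2}{T_0}\Big(\frac1{\hat\theta_j}-2\Big)-\frac{X_j^\top Qe}{T_0}+\frac{U_j^\top QXd}{T_0},\qquad j\in S. \tag{A.7}
$$
By (A.4)–(A.6), the right side has Euclidean norm at most $2\|d\|_\Sigma+o_p(\sqrt{J/T_0})$.

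Given $\epsilon$, the variables $U_j^\top Q\epsilon/\sqrt{T_0}$ are independent and centered normal, with a common variance that tends to one in probability. By the Glivenko–Cantelli theorem, no interval of length $1/2$ contains more than $J/4$ of them. The left side of (A.7) therefore has norm at least $\frac18\sqrt{J/T_0}$. Allowing also for the complementary event, we obtain
$$
\|d\|_\Sigma^2\ge\min\{\xi/4,\ J/(400T_0)\}\ge2c_0\xi
$$
for some $c_0>0$, since $\liminf J^2/T_0>0$.

Given the pre-treatment data, the post-treatment errors of $f_{\hat w}$ are independent and identically normal with variance $\xi+\|d\|_\Sigma^2$. Their mean square is at least their sample variance, so $L(\hat w)/T_1\ge(1+2c_0)\xi\{1-o_p(1)\}$.

The weights $w_j=\beta_j/\hat\theta_j$ belong to $\mathcal H_J$. Their errors are $e_t-\bar e-\bar\epsilon$, where the bars denote pre-treatment means. Since $(\bar e+\bar\epsilon)^2=O_p(1/T_0)=o_p(\xi)$, we have $L^*/T_1\le\xi\{1+o_p(1)\}$. This proves part (b). ∎

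### A.3 Proof of Lemma 1

For a subspace $V\subseteq\mathbb R^J$, projection onto the orthogonal complement of $\Sigma^{1/2}V$ gives the equality below. The inequality follows from (5), for any admissible $\Delta$:
$$
\min_{b\in V}(b-\beta)^\top\Sigma(b-\beta)=\sup_{0\ne v\perp V}\frac{(\beta^\top v)^2}{v^\top\Omega v}\le\xi\sup_{0\ne v\perp V}\Big(\frac{v^\top\Delta v}{v^\top\Omega v}-1\Big). \tag{A.8}
$$
An empty supremum is read as zero.

Fix an admissible $\Delta$, and write $1+\eta=\operatorname{eig}_{k+1}(\Delta^{1/2}\Sigma\Delta^{1/2})$. Since $\Delta\succeq\Omega$, every eigenvalue of $\Delta^{1/2}\Sigma\Delta^{1/2}$ is at least one. Hence $\phi_k(\Delta)\le(1+\eta)(1+\delta)^2$, and $D=D_k$ satisfies
$$
\phi_k(D)\le(1+1/T)(1+\eta)(1+\delta)^2. \tag{A.9}
$$

Multiplying $D$ by a scalar changes neither $\phi_k(D)$ nor $V_k$. We may therefore assume $\operatorname{eig}_J(D^{1/2}\hat\Sigma D^{1/2})=1$. Then $\hat\Sigma^{-1}\preceq D$, and so $\Omega\preceq(1+\delta)D$.

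If $v\perp V_k$, then $D^{1/2}v$ is orthogonal to the $k$ leading eigenvectors of $D^{1/2}\hat\Sigma D^{1/2}$. Consequently
$$
v^\top Dv\le\phi_k(D)\,v^\top\hat\Sigma^{-1}v\le\phi_k(D)(1+\delta)\,v^\top\Omega v. \tag{A.10}
$$
The same reasoning for $\Delta$ and $\Sigma$ gives a subspace $W$ of codimension $k$ on which
$$
v^\top\Delta v\le(1+\eta)\,v^\top\Omega v\le(1+\eta)(1+\delta)\,v^\top Dv. \tag{A.11}
$$

At most $k$ indices satisfy $\Delta_{jj}>(1+\eta)(1+\delta)D_{jj}$. Otherwise some nonzero $v\in W$ would be supported on these indices, contradicting (A.11). Let $S$ be a set of size $k$ that contains them.

If $v\perp V_k+\mathbb R^S$, then $v$ vanishes on $S$. By (A.9) and (A.10),
$$
v^\top\Delta v\le(1+\eta)(1+\delta)\,v^\top Dv\le(1+\eta)^2(1+\delta)^4(1+1/T)\,v^\top\Omega v .
$$
Insert this into (A.8). Finally, let $\eta$ approach $\eta_k$. There are finitely many sets $S$, so one of them satisfies the limiting bound. ∎

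### A.4 Proof of Theorem 1

**The pilot.** We have $|I_1|\ge T/3$. The quadratic forms $v^\top\hat\Sigma v$ and $v^\top\Sigma v$ are the minima over $b_0$ of $\|b_0+v^\top x\|_{I_1}^2$ and $\|b_0+v^\top x\|_P^2$. Lemma A.1 thus gives the hypothesis of Lemma 1 with $\delta\le C\sqrt{J/T}$. Choosing the intercept to match the mean of $f^*$, we obtain $f^\circ\in\mathcal F_k$ with
$$
\|f^\circ-f^*\|_P^2\le C\xi\big(\eta_k+\sqrt{J/T}\big)\mathbf 1\{k<J\}.
$$
For $k=J$ we simply take $f^\circ=f^*$.

Condition on $\epsilon$ and on the periods in $I_1$. Then $\mathcal F_k$ is a fixed union of $\binom Jk\le(\mathrm eJ/k)^k$ spaces of dimension at most $2k+1$. Lemma A.2 applies to $\hat f_k$ on $I_2$ with $q\le4k\log(\mathrm eJ/k)$.

Condition further on the periods in $I_2$. Lemma A.2 then applies to $\{\hat f_1,\dots,\hat f_J\}$ on $I_3$, with $\hat f_k$ as the comparison function and $q=\log(\mathrm eJ)\le k\log(\mathrm eJ/k)$. Together these bounds give
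$$
\|\hat f-f^*\|_P^2\le C\xi\Big\{\big(\eta_k+\sqrt{J/T}\big)\mathbf 1\{k<J\}+\frac{\nu k\log(\mathrm eJ/k)}{T_0}\Big\}. \tag{A.12}
$$

**The post-treatment periods.** Identify each function with its vector of post-treatment values. Let $\Pi$ be the orthogonal projection onto the span of the constant and the $J$ controls.

By Lemma A.1, inequality (A.2) holds after treatment for all affine functions simultaneously, with $\delta=C\sqrt{J/T_1}\le1/8$. In particular, it applies to the data-dependent function $\hat f-f^*$. Since $\langle g,e\rangle_P=0$ for every affine function $g$ of $x$, we get
$$
\|\Pi e\|_1^2\le\frac{\delta^2\xi}{1-\delta},\qquad\|e\|_1^2\ge(1-\delta)\xi,\qquad\|\hat f-f^*\|_1^2\le(1+\delta)\|\hat f-f^*\|_P^2. \tag{A.13}
$$
Every $f_w$ lies in the range of $\Pi$, as does $f^*$. Therefore
$$
L^*/T_1\ge\|e\|_1^2-\|\Pi e\|_1^2\ge\xi/2 .
$$

**The projection.** Let $w^\circ$ minimize $L$, and put $g=f_{\tilde w}-f_{w^\circ}$. The set of SRC predictions is convex, so Step 4 implies $\langle g,f_{\tilde w}-\hat f\rangle_1\le0$. Since $\Pi g=g$,
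$$
\begin{aligned}
\{L(\tilde w)-L^*\}/T_1&=2\langle g,f_{\tilde w}-\mu\rangle_1-\|g\|_1^2\\
&\le2\langle g,\Pi(\hat f-\mu)\rangle_1-\|g\|_1^2\\
&\le\|\Pi(\hat f-\mu)\|_1^2\le2\|\hat f-f^*\|_1^2+2\|\Pi e\|_1^2 .
\end{aligned}
$$
By (A.12) and (A.13), this is at most $C\xi\rho_k$.

If $\min_k\rho_k\to0$, then for each $\alpha$ the minimizing $k$ eventually satisfies the hypotheses, because $\nu\ge1$. The last assertion follows. ∎

### A.5 Proofs of Theorem 2 and Corollary 1

All constants in this proof are absolute. Write $\rho=\min(1,\rho^*)$. We choose a small $\omega>0$ below, and then take $N_0\ge\exp(1/\omega)$ sufficiently large.

We have $\rho^*\ge\bar\nu\log(\mathrm eJ)/T_0$ and $\rho^*\ge J/T_1$. If $\bar\nu>\omega T_0$, replacing $\bar\nu$ by $\omega T_0$ shrinks the class and leaves $\rho=1$. We may therefore assume
$$
\bar\nu/T_0\le\omega\rho,\qquad1/T_1\le\omega\rho. \tag{A.14}
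$$

We use panels with $x_t\sim N(0,\Sigma)$, $\mu_t=\beta^\top x_t+e_t$, $e_t\sim N(0,1)$ and $\epsilon_t\sim N(0,\bar\nu-1)$, where all $x_t,e_t,\epsilon_t$ are independent. Thus $\xi=1$ and $\nu=\bar\nu$. For $a\ge1$, put
$$
\Sigma_0=I+a^2\mathbf 1\mathbf 1^\top,\qquad\beta^0=\mathbf 1/(4\sqrt J).
$$
Since $I-\Sigma_0^{-1}\succeq\mathbf 1\mathbf 1^\top/(2J)$,
$$
\Sigma_0^{-1}+2vv^\top\preceq I\quad\text{for every multiple }v\text{ of }\mathbf 1\text{ with }\|v\|\le1/2. \tag{A.15}
$$
Only finitely many panels will be used. In each of them $\beta\ge\beta^0$ coordinatewise and $\Sigma\succeq\Sigma_0$, and neither $\beta$ nor $\Sigma-\Sigma_0$ depends on $a$.

**Step 1: Comparison with the best weights.** Let $X$ and $e$ now denote the post-treatment control matrix and error vector. Let $h\in\mathbb R^J$ be a function of $(X,e)$ that satisfies
$$
\max_j|h_j|\le1/(4\sqrt J),\qquad h^\top\Sigma h\le1. \tag{A.16}
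$$
Each coordinate of $\beta+h$ lies between $0$ and $\mathbf 1^\top\beta-(J-2)/(4\sqrt J)$.

We can write $x_t=a\lambda_t\mathbf 1+x_t'$, where the law of $(\lambda_t,x_t')$ does not depend on $a$. Hence every $\hat\theta_j$ tends to $\mathbf 1^\top\beta$ in probability as $a\to\infty$. Fix $a$ so large that, in each panel, $w_j=(\beta_j+h_j)/\hat\theta_j$ defines a point of $\mathcal H_J$ for all such $h$, with probability at least $0.99$. On this event,
$$
\begin{aligned}
L^*&\le\|e-Xh-\zeta\mathbf 1\|^2\\
&\le\|e\|^2-2e^\top Xh+2\|Xh\|^2+3T_1\zeta^2+(\mathbf 1^\top e)^2/T_1 .
\end{aligned}
$$
Here $\zeta=\bar e+\bar\epsilon-h^\top\bar x$ is formed from pre-treatment means. These means are independent of $h$, so $\mathbb E\zeta^2\le2\bar\nu/T_0$.

For $h=0$, the first upper bound has expectation at most $2T_1$. Hence $L^*\le200T_1$, outside a further event of probability $0.01$.

The vector $e$ is independent of the observed data. Thus $e^\top(p-X\beta)=Z\|p-X\beta\|$ for a standard normal $Z$, and
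$$
\|p-\mu^{(o)}\|^2\ge\|e\|^2+\tfrac12\|p-X\beta\|^2-2Z^2 .
$$
It follows that $\|p-\mu^{(o)}\|^2-L^*\ge\Gamma-B$, where
$$
\Gamma=\tfrac12\|p-X\beta\|^2+2e^\top Xh-2\|Xh\|^2,\qquad B=2Z^2+3T_1\zeta^2+(\mathbf 1^\top e)^2/T_1 .
$$
By (A.14), $\mathbb EB\le9\omega T_1\rho$. Hence $B\le900\omega T_1\rho$ with probability at least $0.99$.

It remains to find a panel in $\mathcal P$ and a vector $h$ such that
$$
\mathbb P(\Gamma\ge c_1T_1\rho)\ge0.8, \tag{A.17}
$$
where $c_1>0$ does not depend on $\omega$ or $a$. The theorem then follows with $\omega=c_1/1800$ and $c_*=c_1/400$.

**Step 2: The case $J/T_1\ge\rho/16$.** Take $(\Sigma,\beta)=(\Sigma_0,\beta^0)$. By (A.15), $\Delta=I$ is admissible, so $\eta_1=0$.

Let $q=\lfloor J/2\rfloor$. Let $H$ be the $J\times q$ matrix whose $i$th column has the entries $1/\sqrt2$ and $-1/\sqrt2$ in positions $2i-1$ and $2i$, and zeros elsewhere. Then $G=XH$ has independent standard normal entries and is independent of $e$. Set
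$$
h=\chi H\operatorname{sign}(G^\top e),\qquad\chi=\frac{\sqrt{T_1}}{16(T_1+J)}\le\frac1{32\sqrt J}.
$$
Since $h^\top\Sigma h=\chi^2q$, condition (A.16) holds.

Given $e$, the quantity $\|G^\top e\|_{\ell_1}/\|e\|$ is a sum of $q$ independent absolute values of standard normal variables. For large $N_0$, the law of large numbers and the Gaussian matrix bound give, with probability at least $0.8$,
$$
\|G^\top e\|_{\ell_1}\ge q\sqrt{T_1}/2,\qquad\|G\|^2\le4(T_1+J).
$$
On this event,
$$
\Gamma\ge\chi q\sqrt{T_1}-8\chi^2q(T_1+J)=\frac{qT_1}{32(T_1+J)}\ge\frac{T_1}{192}\min\Big(1,\frac J{T_1}\Big).
$$
This proves (A.17) in the present case.

**Step 3: Alternatives when $J/T_1<\rho/16$.** Take $h=0$. Now $J\le T_1/16$ and $\bar\nu J/T_0\ge\rho/2$, and at least one of the following holds:
$$
\text{(i) }\bar\eta\ge\rho/6;\qquad\text{(ii) }\sqrt{J/T}\ge\rho/6;\qquad\text{(iii) }\bar\nu r\log(\mathrm eJ/r)/T_0\ge\rho/6 .
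$$
Fix one that holds. Let $s=\lfloor J/4\rfloor$ in cases (i) and (ii), and $s=\min(r-1,\lfloor J/4\rfloor)$ in case (iii).

Since $s\le J/4$, Lemma 4.10 of Massart (2007) provides $M$ subsets $S$ of size $s$ whose pairwise symmetric differences have size at least $s/2$, with
$$
\log M\ge0.2\,s\log(J/s).
$$
Let $\tau^2=c_2\rho$, where $c_2\le1/16$ is chosen below. Define
$$
\beta^S=\beta^0+\frac\tau{\sqrt s}\mathbf 1_S,\qquad\bar\beta=\beta^0+\frac{\tau\sqrt s}J\mathbf 1,\qquad g_S=\beta^S-\bar\beta .
$$
Then $g_S\perp\mathbf 1$, $\|g_S\|\le\tau$ and $\|\bar\beta\|\le1/2$. Also, $\|\beta^S-\beta^{S'}\|^2\ge\tau^2/2$ for $S\ne S'$.

The alternative indexed by $S$ has slope $\beta^S$ and the covariance $\Sigma_S$ given below. Admissibility follows in each case from (A.15) and the inequality $(v+v')(v+v')^\top\preceq2vv^\top+2v'v'^\top$.

- In case (i), take $\Sigma_S=\Sigma_0$. Writing $\beta^S=\bar\beta+g_S$ shows that $\Delta=(1+2\tau^2)I$ is admissible. Hence $\eta_1\le2\tau^2\le\bar\eta$.
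- In case (ii), take $\Sigma_S^{-1}=\Sigma_0^{-1}-2g_Sg_S^\top$, that is, $\Sigma_S=\Sigma_0+2g_Sg_S^\top/(1-2\|g_S\|^2)$. The same decomposition shows that $\Delta=I$ is admissible. Hence $\eta_2=0$.
- In case (iii), take $\Sigma_S=\Sigma_0$. The definition of $\beta^S$ shows that $\Delta=I+2\tau^2\operatorname{diag}(\mathbf 1_S)$ is admissible. The matrix $\Sigma_0-\Delta^{-1}$ has rank at most $s+1\le r$. Hence $\eta_r=0$.

All the alternatives therefore belong to $\mathcal P$.

**Step 4: Testing the alternatives.** Let $K_S$ be the Kullback–Leibler divergence of the law of the observed data under $(\Sigma_S,\beta^S)$ from its law under $(\Sigma_0,\bar\beta)$. The treated outcomes contribute
$$
T_0\,g_S^\top\Sigma_Sg_S/(2\bar\nu)\le T_0\tau^2/\bar\nu .
$$
The controls contribute only in case (ii). With $z=(1-2\|g_S\|^2)^{-1}$, their contribution is $T(z-1-\log z)/2\le4T\tau^4$.

In cases (i) and (ii), it follows that $K_S\le(2c_2+144c_2^2)J$, while $\log M$ is at least a constant times $J$. In case (iii), $K_S\le6c_2r\log(\mathrm eJ/r)$. There $r/8\le s\le\min(r,J/4)$, so $\log M$ is at least a constant times $r\log(\mathrm eJ/r)$. For small $c_2$ and large $N_0$, we thus have
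$$
\max_SK_S+\log2\le0.1\log M .
$$

By Fano's inequality, every estimator of $S$ errs, under some alternative, with probability at least $1-(\max_SK_S+\log2)/\log M\ge0.9$. Apply this to $\hat S\in\arg\min_S\|p-X\beta^S\|$.

Since $\Sigma_S\succeq I$ and $J\le T_1/16$, the Gaussian matrix bound gives $\|Xv\|^2\ge T_1\|v\|^2/4$ for all $v$, with probability at least $0.9$. When this holds and $\hat S\ne S$,
$$
\|p-X\beta^S\|^2\ge\tfrac14\|X(\beta^S-\beta^{\hat S})\|^2\ge T_1\tau^2/32 .
$$
Hence $\Gamma\ge c_2T_1\rho/64$ with probability at least $0.8$. This proves (A.17) and Theorem 2. ∎

When $\bar\eta=0$, case (i) does not occur, and every panel above has an admissible $\Delta$ with $\operatorname{rank}(\Sigma-\Delta^{-1})\le r$. By (5) and a Schur complement, $\operatorname{Cov}\{(\mu_t,x_t)\}-\operatorname{diag}(0,\Delta^{-1})$ is positive semidefinite. These Gaussian panels are therefore of the form in Example 1 with $\eta=0$, so the lower bound holds within that model.

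**Proof of Corollary 1.** If $\rho^*\to0$, apply Theorem 1 with $k=r$ or $k=J$, whichever attains the minimum in $\rho^*$. The constants are uniform over $\mathcal P$, and $\alpha$ is arbitrary. If $\rho^*\not\to0$, apply Theorem 2 along a subsequence. The form for $\bar\eta=0$ follows from $J/T\le J/T_1$ and $r\log(\mathrm eJ/r)\le J$. ∎

### A.6 Proofs for Section 5

**Proof of Proposition 2.** Work on the event $(1+\delta)^{-1}\Sigma\preceq\hat\Sigma\preceq(1+\delta)\Sigma$, where $\delta\le C\sqrt{J/T}$. Recall that $\Omega_{jj}\le\Delta_{jj}$. After multiplication by a scalar, either choice of $D$ satisfies
$$
D\preceq\Delta\preceq(1+\gamma)(1+\delta)^2D .
$$
The matrices $D^{1/2}\hat\Sigma D^{1/2}$ and $\hat\Sigma^{1/2}D\hat\Sigma^{1/2}$ have the same eigenvalues, and the latter is monotone in $D$. Hence $\operatorname{eig}_{k+1}(D^{1/2}\hat\Sigma D^{1/2})\le(1+\delta)(1+\eta)$. As in (A.10), every $v\perp V_k$ satisfies
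$$
v^\top\Delta v\le(1+\gamma)(1+\eta)(1+\delta)^4\,v^\top\Omega v .
$$
By (A.8), the approximation error of $V_k$ is at most $C\xi(\eta+\gamma+\delta)$. Lemma A.2 with $M=1$ and $d=k+1$ gives the analogue of (A.12). The rest of Section A.4 is unchanged. ∎

**Proof of Proposition 3.** The bound (A.12) holds with $T_0$ in place of $T$. We have $R(w)/T_1=\|f_w-\mu\|_P^2\ge\xi$. Let $w^\circ$ minimize $R$, and put $g=f_{\tilde w}-f_{w^\circ}$.

The modified Step 4 gives $\langle g,f_{\tilde w}-\hat f\rangle_0\le0$. By (A.2) with $\delta=C\sqrt{J/T_0}$,
$$
\langle g,f_{\tilde w}-\mu\rangle_0\le\langle g,\hat f-f^*-e\rangle_0\le\|g\|_P\big(\tfrac98\|\hat f-f^*\|_P+\delta\sqrt\xi\big).
$$
Apply Lemma A.3 with $\langle\cdot,\cdot\rangle_P$ in place of $\langle\cdot,\cdot\rangle_1$. It gives
$$
R(\tilde w)-R(w^\circ)\le CT_1\|\hat f-f^*\|_P^2+C\delta^2R(w^\circ).
$$
Dividing by $R(w^\circ)\ge T_1\xi$ proves the claim. ∎

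**Proof of Proposition 4.** The joint law of $N$ observations spaced $\ell$ periods apart is within total variation distance $(N-1)\pi_\ell$ of the product of their marginals (Yu, 1994). Apply this to the subsample used in Steps 1–3. It gives (A.12) with $T_0/\ell$ and $T/\ell$, at an additional cost in probability of at most $T\pi_\ell$.

Next split the post-treatment periods into their $\ell$ residue classes, each of size at least $T_1/(2\ell)$. In each class, use the same comparison and the first matrix bound of Section A.1 with $u=\log(C\ell/\alpha)$. Then (A.2) holds in all classes, for all affine functions, with $\delta^2=C\ell(J+\log\ell)/T_1$. The additional cost in probability is at most $T_1\pi_\ell$.

The post-treatment inner product is a convex combination of the inner products of the classes, so it also satisfies (A.2). The remaining steps in Section A.4 are deterministic. ∎
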